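\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}_{2}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}

\begin{document}

\title{Extremal Trees and Forests for Random $2$-Sparse Equations over $\mathbb{F}_{2}$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let each edge of a graph carry an independent, uniformly random Boolean equation in the two variables at its ends. Horak and Semaev proved that, among forests with given numbers of vertices and edges and no isolated vertices, the system is most likely to be consistent for a union of paths of nearly equal lengths. They also proved that, among trees of a given size, the path is the unique maximizer and the star is the unique minimizer. We give a short proof of both statements. The result on trees comes from moving one branch along a path, and needs no recurrence. A single monotone recursion then balances the paths. Separately, we shorten the proofs of their bounds for general and complete hypergraphs, and prove their conjectured formula for cycles with its last term corrected.
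\end{abstract}

\section{Introduction}

Let $X$ be a set of $n$ variables over $\F$, and let $\mathcal{X}=(X,\{X_{1},\ldots,X_{m}\})$ be a hypergraph with non-empty, possibly repeated, edges. For each $i$, let $f_{i}$ be a Boolean function of the variables in $X_{i}$.

\subsection{Problem}

The system
\begin{equation}
f_{1}(X_{1})=0,\ \ldots,\ f_{m}(X_{m})=0 \label{system}
\end{equation}
is \emph{randomly generated} if all entries in the truth tables of $f_{1},\ldots,f_{m}$ are independent fair bits. It is \emph{consistent} if it has a solution. We write $q(\mathcal{X})$ for the probability of this event, and put $p(\mathcal{X})=1-q(\mathcal{X})$.

Horak and Semaev \cite{HS} studied how $q$ depends on the shape of $\mathcal{X}$. Our main subject is their description of the forests that maximize $q$ \cite[Theorem 19]{HS}, together with the theorem on extremal trees on which it rests \cite[Theorem 14]{HS}. These are Theorems \ref{forests} and \ref{trees} below. Their whole proof, including strict inequalities and uniqueness, is in Sections \ref{prelim}--\ref{secforest}. It uses no outside result and no other section. Sections \ref{secbounds} and \ref{seccomplete} give short derivations of the two hypergraph bounds of \cite{HS}, and Section \ref{seccycle} treats cycles.

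\subsection{Motivation}

The only earlier proof of the two extremal theorems known to us is the original one. It derives recurrences for adding a leaf, evaluates the star, and proves a supermultiplicative inequality for paths. It then runs an induction that carries two extra bounds at every vertex, with the trees of up to three edges checked numerically. To pass to forests, it solves the path recurrence in terms of $(17\pm\sqrt{97})/32$.

There is a direct reason why branching lowers $q$. Consider two branches, each of which forces the value of its root. If they are attached at the same end of a path, only one of the two values of the second root can be compatible with the first. If they are attached at opposite ends, both values may be compatible. When either branch forces nothing, the placement is irrelevant, because a path is symmetric. This is Lemma \ref{shift}, and it yields the path and the star at once.

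\subsection{Sparse equations and tree transformations}

The move just described is the generalized tree shift of Csikv\'{a}ri \cite{Cs}, who also introduced its use for proving that paths and stars are extremal. It was inspired by an operation of Kelmans, and is called the KC-transformation in \cite{BT}. It has been applied to walks \cite{BT,Cs}, to homomorphisms \cite{CL}, and to random greedy independent sets \cite{KMMS}. Our contribution is the argument showing that it changes the consistency probability monotonically.

From \cite{HS} we keep the distinction between variables with one and with two possible values, the symmetry between $0$ and $1$, and the final exchange of an edge between two paths. The recursion in Lemma \ref{ratio} is a normalized form of the path recurrence there, which we do not need to solve. Recursions conditioned on consistency were used earlier by Krishnamurthy and Sumedha \cite{KS} for random $k$-SAT on regular trees.

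\section{Bounds for a general hypergraph}\label{secbounds}

The next statement is \cite[Theorem 6]{HS}. As in that paper, we use the first two moments of the number of solutions. Expanding one product replaces the inclusion--exclusion count of the second moment. For $I\subseteq\{1,\ldots,m\}$, put $X_{I}=\bigcup_{i\in I}X_{i}$.

\begin{theorem}\label{general}
For every hypergraph $\mathcal{X}$ with $n$ vertices and $m$ edges,
\[
\frac{3}{2}\,2^{n-m}-\frac{1}{2}\,4^{n-m}\sum_{I\subseteq\{1,\ldots,m\}}2^{-|X_{I}|}\leq q(\mathcal{X})\leq2^{n-m}.
\]
\end{theorem}

\begin{proof}
The number $N$ of solutions of \eqref{system} is a non-negative integer, so
\begin{equation}
\tfrac{3}{2}N-\tfrac{1}{2}N^{2}=N-\tbinom{N}{2}\leq\mathbf{1}_{N>0}\leq N. \label{moments}
\end{equation}
We have $\E N=2^{n-m}$. For $a,b\in\F^{n}$, let $\delta_{i}(a,b)$ be $1$ if $a$ and $b$ agree on $X_{i}$, and $0$ otherwise. Then
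\[
\E N^{2}=\sum_{a,b}\prod_{i=1}^{m}\frac{1+\delta_{i}(a,b)}{4}
=4^{-m}\sum_{I}\sum_{a,b}\prod_{i\in I}\delta_{i}(a,b)
=4^{n-m}\sum_{I}2^{-|X_{I}|}.
\]
Now take expectations in \eqref{moments}.
\end{proof}

\section{The complete $k$-uniform hypergraph}\label{seccomplete}

Let $\mathcal{X}_{k}$ have all $k$-subsets of $X$ as its edges. The following is \cite[Theorem 8]{HS} with an explicit error term.

\begin{theorem}
Let $2\leq k\leq n-2$, $m=\binom{n}{k}$ and $d=\binom{n-1}{k-1}$. Then
\[
0\leq p(\mathcal{X}_{k})-(1-2^{n-m})\leq(n+4)\,2^{n-1-m-d}.
\]
\end{theorem}

\begin{proof}
By \eqref{moments}, the middle expression lies between $0$ and $\E\binom{N}{2}$. Two assignments that differ on exactly $e$ edges are both solutions with probability $2^{-m-e}$. For the $n2^{n-1}$ unordered pairs at Hamming distance one, $e=d$. There are fewer than $2^{2n-1}$ other pairs, and for them $e\geq d+\binom{n-2}{k-1}\geq d+n-2$. Summing gives the bound.
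\end{proof}

\section{$2$-sparse systems}

From now on the hypergraph is a simple graph $G$. A vertex $v$ carries a variable $x_{v}$, and an edge $uv$ carries a random equation $f_{uv}(x_{u},x_{v})=0$. We write $P_{m}$, $S_{m}$ and $C_{m}$ for the path, the star and the cycle with $m$ edges. Graphs are considered up to isomorphism.

\subsection{Preliminaries}\label{prelim}

In a consistent system, call a vertex $v$ \emph{frozen} if $x_{v}$ has the same value in all solutions, and \emph{free} otherwise. The substitution $x_{v}\mapsto x_{v}+1$ preserves the distribution of the system. Hence, given that $v$ is frozen, its value is a fair bit.

\begin{lemma}\label{shift}
Take a path $P$ with ends $u\neq v$ and two rooted trees $K$ and $H$, each with at least one edge, all three disjoint. Form $G_{uv}$ by identifying the root of $K$ with $u$ and the root of $H$ with $v$. Form $G_{uu}$ by identifying both roots with $u$. Then
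\[
q(G_{uv})>q(G_{uu}).
\]
\end{lemma}

\begin{proof}
Generate independent systems on $P$, $K$ and $H$, and use them for both graphs. Let $A\subseteq\F$ be the set of values that the root of $K$ takes in solutions on $K$, and define $B$ likewise for $H$. The systems on $G_{uv}$ and $G_{uu}$ are consistent exactly when, respectively,
\begin{enumerate}
\item[(a)] some solution on $P$ has $x_{u}\in A$ and $x_{v}\in B$;
\item[(b)] some solution on $P$ has $x_{u}\in A\cap B$.
\end{enumerate}
If $A$ or $B$ is empty, or if $B=\F$, the two conditions coincide. If $A=\F$, reversing $P$ exchanges them, so they have the same conditional probability.

It remains to consider $A=\{\alpha\}$ and $B=\{\beta\}$. Fix $\alpha$ and the system on $P$; then $\beta$ is still a fair bit. Let $j\in\{0,1,2\}$ be the number of values of $x_{v}$ in the solutions on $P$ with $x_{u}=\alpha$. Condition (a) has probability $j/2$. Condition (b) says that $j\geq1$ and $\beta=\alpha$, so it has probability $\min(j,1)/2\leq j/2$.

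The inequality is strict when $j=2$, and this case occurs with positive probability. Indeed, in each of $K$ and $H$ let one edge at the root $r$ carry the equation $x_{r}=0$, and let every other equation be $0=0$.
\end{proof}

\subsection{Extremal trees}

\begin{theorem}\label{trees}
Among trees with $m\geq1$ edges, $P_{m}$ is the unique maximizer of $q$ and $S_{m}$ is the unique minimizer. In particular, if $T$ is any other tree with $m$ edges, then
\[
q(S_{m})<q(T)<q(P_{m}).
\]
\end{theorem}

\begin{proof}
The graphs $G_{uv}$ and $G_{uu}$ of Lemma \ref{shift} are trees of the same size.

Suppose a tree $T$ is not a path. Let $P$ run from a leaf $v$ to the nearest vertex $u$ of degree at least $3$. Divide the other branches at $u$ into two non-empty groups, forming trees $K$ and $H$ rooted at $u$. Then $T=G_{uu}$, so $T$ is not a maximizer.

Suppose $T$ is not a star. Then it has an edge $uv$ with neither end a leaf. Take this edge as $P$, and the components of $T-uv$ as $K$ and $H$. Then $T=G_{uv}$, so $T$ is not a minimizer.

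There are finitely many trees with $m$ edges, so both extremes are attained, and the theorem follows.
\end{proof}

\subsection{Extending a path}

\begin{lemma}\label{ratio}
The ratio $q(P_{m+1})/q(P_{m})$ is strictly decreasing in $m\geq0$.
\end{lemma}

\begin{proof}
Let $\varphi_{m}$ be the probability that the last vertex of $P_{m}$ is frozen, given consistency; thus $\varphi_{0}=0$. Fix a consistent system on $P_{m}$ and append an edge with a new end $w$. The two values of $x_{w}$ extend to solutions independently, each with probability $1/2$ if the old end was frozen and $3/4$ if it was free. In these two cases, at least one value extends with probability $3/4$ and $15/16$, and exactly one with probability $1/2$ and $3/8$, respectively. Therefore
\[
\frac{q(P_{m+1})}{q(P_{m})}=\frac{15-3\varphi_{m}}{16},\qquad
\varphi_{m+1}=\frac{6+2\varphi_{m}}{15-3\varphi_{m}}.
\]
The last fraction is a strictly increasing function of $\varphi_{m}\in[0,1]$, and $\varphi_{1}>\varphi_{0}$. By induction $\varphi_{m}$ strictly increases, so the ratio strictly decreases.
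\end{proof}

\subsection{The forest with maximum probability}\label{secforest}

\begin{theorem}\label{forests}
Let $n/2\leq m<n$. Among forests with $n$ vertices, $m$ edges and no isolated vertices, the unique maximizer of $q$ is the union of $n-m$ paths whose lengths differ by at most one.
\end{theorem}

The condition on $n$ and $m$ says only that such forests exist.

\medskip
\begin{proof}
Each of these forests has $n-m$ components. Distinct components carry independent systems in disjoint variables, so $q$ is the product of their consistency probabilities, all of which are positive. By Theorem \ref{trees}, every component of a maximizer is a path. If two components were $P_{a}$ and $P_{b}$ with $b\geq a+2$, Lemma \ref{ratio} would give
\[
\frac{q(P_{a+1})}{q(P_{a})}>\frac{q(P_{b})}{q(P_{b-1})},
\]
and replacing them by $P_{a+1}$ and $P_{b-1}$ would increase $q$. So the lengths differ by at most one, which determines the forest.
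\end{proof}

\textbf{Remark.} The same argument finds the minimizer in this class. The proof of Lemma \ref{shift} applies to any graph $P$ with an automorphism exchanging $u$ and $v$. Let $P$ be two disjoint edges, one containing $u$ and the other $v$, and let $K$ and $H$ be stars rooted at their centers. We get $q(S_{a})q(S_{b})>q(S_{a+b-1})q(S_{1})$ for $a,b\geq2$. With Theorem \ref{trees}, this shows that the unique minimizer consists of one star and $n-m-1$ single edges.

\subsection{A formula for the cycle}\label{seccycle}

This subsection is a supplement, and nothing above depends on it. Conjecture 20 of \cite{HS} is the formula below with $1/8^{m-1}$ printed in place of $1/(2\cdot8^{m})$. That term needs correcting: for $m=3$ the printed formula gives $2337/4096$, whereas $q(C_{3})=2397/4096$.

\begin{theorem}
Let $s=\frac{17+\sqrt{97}}{32}$ and $t=\frac{17-\sqrt{97}}{32}$. For $m\geq3$,
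\[
q(C_{m})=s^{m}+t^{m}-\frac{1}{4^{m}}-\frac{1}{2\cdot8^{m}}.
\]
\end{theorem}

\begin{proof}
Cut the cycle at a vertex to get a path $P_{m}$ with ends $u$ and $v$. Let $R\subseteq\F^{2}$ be the set of pairs $(x_{u},x_{v})$ occurring in solutions on the path, and let $R(A)$ be the image of $A\subseteq\F$ under this relation. The system on the cycle is consistent exactly when $R$ contains $00$ or $11$.

Restrict $x_{u}$ to $A$ and add the edges one at a time. As in Lemma \ref{ratio}, the number of possible values at the current end is a Markov chain. The state $0$ is absorbing, and the transitions among the states $1,2$ form the matrix
\[
M=\begin{pmatrix}1/2&1/4\\3/8&9/16\end{pmatrix},
\]
whose eigenvalues are $s$ and $t$. Taking the trace of $M^{m}$ gives
\[
s^{m}+t^{m}=\Prob(|R(\{0\})|=1)+\Prob(|R(\F)|=2).
\]
Flipping $x_{u}$ or $x_{v}$ preserves the distribution of $R$, so $R$ is uniform within each orbit of these flips. The conditional probabilities on the six orbits of non-empty relations are as follows.
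\[
\begin{array}{l|ccc}
\text{orbit of} & |R(\{0\})|=1 & |R(\F)|=2 & \text{cycle consistent}\\ \hline
\{00\} & 1/2 & 0 & 1/2\\
\{00,01\} & 0 & 1 & 1\\
\{00,10\} & 1 & 0 & 1\\
\{00,11\} & 1 & 1 & 1/2\\
\{00,01,11\} & 1/2 & 1 & 1\\
\F^{2} & 0 & 1 & 1
\end{array}
\]
Hence
\begin{equation}
q(C_{m})=s^{m}+t^{m}-\tfrac{3}{2}\Prob(R\text{ is a bijection})-\tfrac{1}{2}\Prob(|R|=3). \label{cycle}
\end{equation}

In both events on the right, $R$ contains a bijection and $R\neq\F^{2}$. Two solutions realizing the bijection must differ at every vertex, since otherwise splicing them would give all four pairs. So there is a solution $x$ with $x_{u}=0$ whose complement $\bar{x}$ is also a solution.

Given such an $x$, each edge has two remaining truth table entries. Read from $u$ to $v$, one may permit a switch from $x$ to $\bar{x}$, and the other a switch back. The relation $R$ has two, three or four elements according as the path permits switches in no direction, in exactly one, or in both. In the first two cases no edge allows all four pairs, so $x$ is unique. There are $2^{m}$ choices of $x$ and $16^{m}$ systems, whence
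\[
\Prob(R\text{ is a bijection})=\frac{2^{m}}{16^{m}},\qquad
\Prob(|R|=3)=\frac{2^{m}\cdot2(2^{m}-1)}{16^{m}}.
\]
Substituting these into \eqref{cycle} gives the formula.
\end{proof}

\end{document}
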